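# Gadgets, Complete Calculi for Max2XOR, and Extended Frege

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadgets turn SAT instances into Max2XOR problems, the input language of quantum annealers. We determine what can be proved about these problems by local rules that never leave the language. Sound rules that read at most three variables prove exactly the odd-cycle linear programming bound, however many fresh variables they introduce. With four variables, two rules are complete and polynomially equivalent to Extended Frege.

We also prove that two gadgets define the same cost function if and only if one can be turned into the other by merging and splitting auxiliary variables, with at most six variables involved in each step. The sequence may be exponentially long, but the number of variables and the weights need only grow polynomially. With weights in binary, the size of the shortest sequence is polynomially related to the least size of circuits translating between the auxiliary variables, together with Extended Frege proofs of their correctness. No restriction is placed on the graph of couplings.

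## 1 Introduction

### Lower Bounds for Max2XOR

Ansótegui and Levy [1] view a quantum annealer as a Max2XOR solver, and design gadgets that translate SAT into Max2XOR. An assignment returned by the annealer gives an upper bound on the optimal cost. To know that it is optimal, or that the original formula is unsatisfiable, we need a proof of a lower bound.

Is there a complete system of local rules in which every line is again a Max2XOR problem? How much proving power survives the translation? Both answers depend on the number of existing variables that a rule may read.

* **With three variables**, the best provable bound is that of the odd-cycle linear program, even with unlimited fresh variables (Theorem 4). If every clause of a formula has at least three variables, such rules cannot refute its translation, whichever gadgets are used (Corollary 5).
* **With four variables**, two rules are complete and polynomially equivalent to Extended Frege (Theorem 11). Both come from gadgets displayed in [1]. One adds the gadget of Bian et al. on a fresh variable, and the other removes the gadget of Chancellor et al. For the tree-like translation of SAT, polynomially bounded weights suffice (Corollary 12).

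The first of these two rules is a star–triangle transformation. It never changes the odd-cycle bound, yet on its own it can make the Goemans–Williamson bound exact (Theorem 13).

### Equivalence of Gadgets

A clause has many gadgets, and they can look unrelated. For $k$ literals, the tree-like gadget of [1] is sparse and has $k-2$ auxiliary variables, while the clique-like gadget is dense and has $\log k-1$. Others come out of integer programming.

We prove that a single reversible operation accounts for every equivalence between Max2XOR problems, and hence between QUBO or Ising models with auxiliary variables. The operation identifies an auxiliary variable with another literal, when a check on at most six variables shows that this is harmless.

Any two equivalent problems are connected by this operation and its inverse. Along the way, the number of variables and the inverse of the energy gap need only grow polynomially, although the number of steps may be exponential (Theorem 20). With binary weights, short sequences correspond to short Extended Frege certificates of equivalence (Theorem 22).

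### Related Work

Ansótegui and Levy [2] show that a reduction to Max2SAT gives the pigeonhole principle short MaxSAT resolution proofs. In [3] they propose resolution rules for Max2XOR. A rule that resolves two constraints on a common variable reads at most three variables. Theorem 4 therefore applies to it, whether its compensation clauses are dropped or translated back with a gadget.

Bonet et al. [7] prove that MaxSAT resolution is complete, but its clauses grow in size. Dantchev et al. [14] simulate bounded-width resolution with the Sherali–Adams hierarchy. This suggests that some constant width, together with extension variables, should reach Extended Frege. Sections 3 and 5 find the exact width inside Max2XOR and control the weights.

Barahona and Mahjoub [5] study the odd-cycle relaxation. Boros et al. [8] obtain the same bound from nonnegative terms on three variables, which is essentially Theorem 4 without fresh variables. Our four-variable rule is the pentagonal inequality [15]. The geometry behind Section 5 is classical: non-unique medians produce a copy of $K_{2,3}$ [4], and spaces with unique medians embed in $L_1$ [10].

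Pitassi and Urquhart [19] prove that the Hajós calculus for non-3-colourability is polynomially equivalent to Extended Frege. Theorem 11 is a result of the same kind for Max2XOR.

Colin de Verdière et al. [11] connect equivalent circular planar electrical networks by local moves. Wang [21] gives a complete diagrammatic calculus over commutative semirings. Read over the min-plus semiring, that calculus uses infinite costs and normal forms of exponential size. Section 6 needs no planarity and stays among problems with finite weights and pairwise constraints. It uses the conjunction penalty of Rosenberg [20] and the negative-monomial gadget of Freedman and Drineas [16].

## 2 Preliminaries

A *literal* is a Boolean variable $v$, its negation $\bar v=1-v$, or a constant $0$ or $1$. Every 2XOR constraint has the form $a\oplus b=0$ for two literals, and its cost is
$$d(a,b)=a+b-2ab.$$

We identify a Max2XOR *problem* with its cost function, the total weight of the violated constraints. To keep track of offsets, the empty constraint $\square$ may have any rational weight, positive or negative. Problems are then exactly the rational polynomials of degree at most two, reduced by $v^2=v$. In particular, the pair ${}_{(w)}\,C=0$, ${}_{(w)}\,C=1$ is the same problem as ${}_{(w)}\,\square$.

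We write $Cost(P)$ for the minimum of $P$, and $\|P\|$ for the sum of the absolute values of its coefficients. The *load* $\lambda_P(v)$ is the total weight of the constraints containing $v$, after opposite pairs are cancelled. It is subadditive in $P$, and flipping $v$ changes $P$ by at most $\lambda_P(v)$. *Size* means bit length.

Variables are either *visible* or *auxiliary*. Problems $P(x,y)$ and $P'(x,y')$ with visible variables $x$ are *equivalent* if $\min_yP(x,y)=\min_{y'}P'(x,y')$ for every $x$.

We will use four nonnegative problems:
$$
\begin{aligned}
B(y;a,b)&=(y-a)(y-b)=\tfrac12\big(d(y,a)+d(y,b)-d(a,b)\big),\\
S(y;a,b,c)&=B(y;a,b)+B(y;b,c)+B(y;a,c),\\
R(y;a,b)&=S(y;a,b,0)=y\bar a+y\bar b+B(y;a,b),\\
K(a,b,c,e)&=\tfrac12(a+b+c+e-2)(a+b+c+e-3).
\end{aligned}
$$
The problem $S$ is zero when $y$ is the majority of $a,b,c$, and at least one otherwise. So $R$ vanishes exactly when $y=ab$. Up to additive constants, $S(y;a,b,1)$ is the gadget of Bian et al. [6] for $y\leftrightarrow a\vee b$, and $K$ is the 3SAT gadget of Chancellor et al. [9], both as presented in [1].

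We normalize an $(\alpha,\beta)$-gadget by subtracting $\beta-\alpha$ from its cost. A *gadget* for a clause is then a problem whose minimum over the auxiliary variables is $0$ if the clause is true, and at least $1$ otherwise. It is *strict* if the latter value is exactly $1$. All strict gadgets for a clause are equivalent.

The *tree-like gadget* uses a binary tree with the literals of the clause at its leaves, the constant $1$ at its root, and auxiliary variables elsewhere. It is the sum of $B(y;a,b)$ over the vertices $y$ with children $a,b$. For a unit clause $l$ we take $\bar l$. We write $T(\varphi)$ for the sum of these gadgets over the clauses of a CNF formula $\varphi$.

*Extended Frege* (EF) [13] derives tautologies from finitely many axiom schemes by modus ponens, and may name any formula with a new variable. An EF proof of a numerical equation or inequality is a proof that the circuit evaluating and comparing both sides in binary outputs true. We use two standard facts.

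* **(EF1)** EF proofs can be made tree-like in polynomial time [18].
* **(EF2)** The elementary laws of binary arithmetic have EF proofs constructible in polynomial time [12, 18]. These include the correctness of adders, the rearrangement of sums and products, and the addition of inequalities.

## 3 Rules on Three Variables

**Definition 1.** Let $A$ be a problem over a set $V$ of variables, and $A'$ a problem over $V$ and any number of fresh variables. Suppose that every assignment to $V$ has an extension with $A'\le A$. Replacing a problem $Q+A$ by $Q+A'$ is then a *step of width* $|V|$. A *derivation of $c$ from $P$* is a sequence of steps from $P$ to the constant $c$.

No step increases the optimal cost, so such a derivation proves $Cost(P)\ge c$. Discarding a constraint is a step of width at most two.

**Definition 2.** A *pseudo-assignment* on a set of variables is a linear functional $E$ on the problems over that set, such that $E[1]=1$ and $E[B(y;a,b)]\ge0$ for all literals $y,a,b$. The *odd-cycle bound* $Cyc(P)$ is the minimum of $E[P]$ over all pseudo-assignments.

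Equivalently, $\delta(a,b)=E[d(a,b)]$ is a pseudometric on the literals with $\delta(\bar a,b)=1-\delta(a,b)$. On at most three variables, every pseudo-assignment is the expectation of a distribution of assignments. This is the theorem that triangle inequalities describe the cut polytope on four points [5].

**Lemma 3.** *Pseudo-assignments on $V$ and on $V'$ that agree on $V\cap V'$ have a common extension to $V\cup V'$.*

*Proof.* We add the variables $y\in V'\setminus V$ to $V$ one at a time. The function $f(a)=\frac12-\delta(y,a)$ is prescribed on the literals of $V'$ already present. There it is 1-Lipschitz and satisfies $f(\bar a)=-f(a)$.

Extend it to all present literals by $F(a)=\min_b\,(f(b)+\delta(a,b))$, and put $\tilde f(a)=\frac12(F(a)-F(\bar a))$. Negation is an isometry, so $\tilde f$ is an odd 1-Lipschitz extension of $f$. Define $\delta(y,a)=\frac12-\tilde f(a)$.

Then $|\delta(y,a)-\delta(y,b)|\le\delta(a,b)$. Replacing $b$ by $\bar b$ gives $\delta(a,b)\le\delta(y,a)+\delta(y,b)$. The inequalities for $\bar y$ follow by negation. ∎

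**Theorem 4.** *The largest bound derivable from $P$ with steps of width at most three is $Cyc(P)$.*

*Proof.* By linear programming duality, $P-Cyc(P)$ is a nonnegative combination of problems $B(y;a,b)$. Subtracting each of them is a step of width at most three.

Conversely, consider such a step from $Q+A$ to $Q+A'$. Let $E$ be optimal for $Q+A$, extended to $V$ if necessary. On $V$, it is the expectation of a distribution. Extend each assignment in this distribution to the fresh variables so that $A'\le A$. Lemma 3 joins the resulting expectation with $E$ into a pseudo-assignment $E'$ with $E'[Q+A']\le E[Q+A]$. Hence no such step increases $Cyc$. Finally, $Cyc(c)=c$ for a constant $c$. ∎

**Corollary 5.** *Let every clause of $\varphi$ contain at least three distinct variables. Let $P$ be a sum of arbitrary gadgets for these clauses, with disjoint auxiliary variables. Then steps of width at most three derive no positive bound from $P$.*

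*Proof.* For a clause $l_1\vee\dots\vee l_k$, take the uniform distribution on its variables conditioned on $l_1\oplus l_2\oplus l_3=1$, and choose the auxiliary values optimally. The gadget has expected cost zero, and the visible variables are unbiased and pairwise independent. By Lemma 3, we can attach these expectations one after another to the uniform distribution on all visible variables. Thus $Cyc(P)\le0$. ∎

## 4 Identities Between Circuits

We next reduce EF reasoning about costs to one identity. Each calculus will then only have to simulate that identity.

**Definition 6.** *Nodes* are built from input variables and constants by negation and conjunction, with the conventions
$$\bar{\bar a}=a,\qquad a\wedge b=b\wedge a,\qquad a\wedge a=a\wedge1=a,\qquad a\wedge\bar a=a\wedge0=0.$$
A conjunction that these conventions do not simplify is a *gate*. We regard every gate as a new variable, so that every node is a literal.

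An *expression* is a problem over inputs and gates. Its *value* at an assignment to the inputs is obtained by evaluating the gates. Its size and depth include those of the underlying circuit, in which equal nodes are shared.

An *exchange of weight $w$* adds $wX(a,b,c,e)$ to an expression, where $a,b,c,e$ are nodes and
$$X(a,b,c,e)=(a\wedge b)(c\wedge e)-(a\wedge c)(b\wedge e).$$
We write $q\equiv q'$ if exchanges lead from $q$ to $q'$.

Exchanges preserve values. Note that $-X(a,b,c,e)=X(a,c,b,e)$.

**Lemma 7.** *Let $q,q'$ have $n\ge2$ inputs, depth at most $D$, and the same values. Then $q\equiv q'$, by exchanges whose weights are coefficients of $q-q'$ up to sign. Every intermediate expression has depth $O(D+\log n)$. Its norm and its number of terms exceed those of $q$ and $q'$ together by a factor of at most $O(n+D)$.*

*Proof.* Taking $c=e=1$ gives $a\wedge b\equiv ab$. Taking $e=1$ gives $(a\wedge b)c\equiv(a\wedge c)b$.

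Consider a bracketing of the conjunction of a list $\Gamma$ of nodes. It is a tree with leaves $\Gamma$, inner vertices of degree three, and a marked edge standing for the outermost conjunction. The first identity turns that conjunction into a product. The second moves the mark to an adjacent edge. A general exchange regroups the four subtrees around the marked edge.

We can therefore apply associativity anywhere in the tree, and all bracketings of $\Gamma$ are related by $\equiv$. Write $[\Gamma]$ for any of them. Then
$$
\begin{gathered}
[\Gamma,a\wedge b]\equiv[\Gamma,a,b],\qquad[\Gamma,a,a]\equiv[\Gamma,a],\\
[\Gamma,1]\equiv[\Gamma],\qquad[\Gamma,\bar a]\equiv[\Gamma]-[\Gamma,a].
\end{gathered}\tag{1}
$$

For a partial assignment $\rho$, let $m_\rho$ be a balanced conjunction with one leaf per input. The leaf is the literal made true by $\rho$, or $1$ if the input is unassigned. Opening $m_\rho$ along the path to a leaf exposes that leaf and adds $O(\log n)$ members to the list.

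If the input is unassigned and $\rho_0,\rho_1$ are the two ways of assigning it, (1) gives
$$[\Gamma,m_\rho]\equiv[\Gamma,m_{\rho_0}]+[\Gamma,m_{\rho_1}].\tag{2}$$
If the leaf is a literal $l$, it gives $[\Gamma,m_\rho,l]\equiv[\Gamma,m_\rho]$. For a total assignment $\rho$, induction on a node $t$ using (1) now yields
$$[\Gamma,m_\rho,t]\equiv t(\rho)\,[\Gamma,m_\rho].\tag{3}$$
Each level of this induction adds at most one member to the list and $O(1)$ pending terms.

Replace products by conjunctions, so that $q-q'\equiv\sum_iw_it_i=\sum_iw_i[m_\emptyset,t_i]$. Apply (2) in depth-first order. When $\rho$ is total, (3) removes its terms, because $\sum_iw_it_i(\rho)=0$. At most $n+1$ partial assignments are pending at any time, and all lists have $O(D+\log n)$ members. The bounds follow. ∎

A sequence of exchanges remains valid when arbitrary nodes are substituted for the inputs. Hence every instance of a *fixed identity*, meaning an equality of values between two fixed integer expressions, costs $O(1)$ exchanges of bounded integer weight.

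**Lemma 8.** *Let $q,q'$ have integer coefficients. From an EF proof that their values agree, one can compute in polynomial time a sequence of exchanges from $q$ to $q'$, with integer weights $O(\|q-q'\|)$.*

*Proof.* First suppose that EF proves a node $t$. Make the proof tree-like by (EF1). Read every formula as a node, and every extension variable as the node it names. Extension axioms become instances of $a\leftrightarrow a$.

We claim that $p\wedge\bar t\equiv0$ for every node $p$, using $O(1)$ exchanges and new gates per line. For an axiom, this is a fixed identity. If $b$ is inferred from $a$ and $a\to b$, use the fixed identity
$$p\wedge\bar b\ \equiv\ \big(p\wedge(a\wedge\bar b)\big)+\big((p\wedge\bar b)\wedge\bar a\big).$$
The claim for $a\to b$ removes the first term, and the claim for $a$ removes the second. Each premise is used once, so the claim follows. With $p=1$ we obtain $t\equiv1$.

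Now replace the products in $q-q'$ by conjunctions, and write $-a=\bar a-1$ wherever a coefficient is negative. This gives $-k+\sum_iw_ia_i$ with positive integers $w_i$.

Expand the $w_i$ in binary and process the powers of two in increasing order. For each power, apply full adders and at most one half adder, which are fixed identities. A column with $r$ nodes sends $\lfloor r/2\rfloor$ carries to the next. We reach
$$q-q'\equiv-k+\sum_j2^jo_j,\qquad 2^j\le\sum_iw_i,$$
with one node $o_j$ per column. By (EF2) and the given proof, EF proves that $o_j$ equals the $j$th bit of the constant $k$. The claim replaces each $o_j$ by that bit, which leaves zero. ∎

## 5 Complete Proof Systems for Max2XOR

### 5.1 A Star–Clique Calculus

**Definition 9.** The *star–clique calculus* has two rules, each applied to arbitrary literals with a weight $w\ge0$.

* **Star.** Add $wS(y;a,b,c)$, where $y$ is fresh. That is, add the three constraints ${}_{(w)}\,y\oplus l=0$ for $l$ among $a,b,c$, the three constraints ${}_{(w/2)}\,l\oplus l'=1$ for their pairs, and ${}_{(-3w/2)}\,\square$.
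* **Clique.** Subtract $wK(l_1,l_2,l_3,l_4)$. That is, replace the ten constraints ${}_{(w/2)}\,l_i=1$ and ${}_{(w/2)}\,l_i\oplus l_j=1$ by ${}_{(2w)}\,\square$.

These are steps of width at most three and four, respectively. Missing premises can be supplied by opposite pairs, as in Section 2.

For a gate $g=a\wedge b$, put $R_g=R(g;a,b)$. Call the problems $K$ on nodes, and the problems $-R_g$, *generators*.

**Lemma 10.** *Every $X(a,b,c,e)$ is a sum of $O(1)$ generators.*

*Proof.* Call a problem *null* if both it and its negative are sums of generators. If a sum of generators is null, then so is each summand. Write $a\preceq b$ if $a\bar b$ is null.

Both $ab=K(a,b,1,1)$ and $B(g;a,b)=K(a,b,\bar g,1)$ are generators. Direct expansion gives
$$
\begin{aligned}
ab-g&=B(g;a,b)-g\bar a-g\bar b,\\
a\bar b+b\bar c&=a\bar c+B(b;a,c),\\
z\bar a+z\bar b+B(g;a,b)&=z\bar g+K(a,b,\bar g,\bar z).
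\end{aligned}
$$

For a gate $g=a\wedge b$, the problem $R_g$ is null, so its three summands are null. If $a\wedge b$ is not a gate, these summands vanish identically. With the three identities, we obtain:

1. $a\wedge b\preceq a$, $\ a\wedge b\preceq b$, and $ab-(a\wedge b)$ is null.
2. The relation $\preceq$ is transitive.
3. If $z\preceq a$ and $z\preceq b$, then $z\preceq a\wedge b$.

Let $g=(a\wedge b)\wedge(c\wedge e)$ and $h=(a\wedge c)\wedge(b\wedge e)$. By 1 and 2, $g$ lies below each of $a,b,c,e$. By 3, $g\preceq h$, and symmetrically $h\preceq g$. So $g-h=g\bar h-h\bar g$ is null, and by 1 so is $X(a,b,c,e)$. Only a constant number of generators was used. ∎

**Theorem 11.** *The star–clique calculus derives a rational number $c$ from $P$ if and only if $Cost(P)\ge c$. Such derivations and EF proofs of $P\ge c$ can be translated into each other in polynomial time.*

*If $P-c$ has integer coefficients, the weights of the rules can be taken to be integers bounded by a polynomial in $\|P-c\|$ and the size of the EF proof.*

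*Proof.* Suppose that $Cost(P)\ge c$, so that $P\ge c$ has an EF proof. Clear denominators, and let the nodes $o_j$ compute the bits of $P-c$. Then EF proves $P-c=\sum_j2^jo_j$.

Each $o_j=o_j\cdot1$ is a generator. Lemmas 8 and 10 therefore give a polynomial identity
$$P+\sum_gw_gR_g=c+\sum_iw'_iK_i,\tag{4}$$
with nonnegative integer weights of the stated magnitude. Apply the star rule once for each gate, in topological order. Then apply the clique rule for each $K_i$. The result is $c$.

Conversely, a derivation gives an identity like (4), with general stars in place of the $R_g$. In EF, define each star variable as the majority of its three literals. Case analysis proves that every star is zero and every $K_i$ is nonnegative. Then (EF2) gives $P\ge c$. ∎

**Corollary 12.** *Deriving $1$ from $T(\varphi)$ in the star–clique calculus is a complete refutation system for CNF formulas. It is polynomially equivalent to EF, even when the rules have integer weights written in unary.*

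*Proof.* If a clause is false, its tree has a vertex of value $1$ whose children have value $0$, and this vertex costs $1$. If the clause is true, giving each vertex the disjunction of its children costs $0$. Both facts have short EF proofs, by induction on the tree. So EF refutations of $\varphi$ and EF proofs of $T(\varphi)\ge1$ translate into each other. Since $T(\varphi)$ has integer coefficients and polynomial norm, Theorem 11 applies. ∎

### 5.2 A Semidefinite Variant

In its dual form, the Goemans–Williamson bound [17] is the largest $c$ such that $P-c$ is a nonnegative combination of squares of affine forms. Star steps leave $Cyc$ unchanged, by the proof of Theorem 4 and because $S$ is a sum of problems $B$. They can, however, raise the semidefinite bound to the optimum.

**Theorem 13.** *If $Cost(P)\ge c$, star steps alone turn $P$ into an equivalent problem $P'$ such that $P'-c$ is a nonnegative rational combination of squares of rational affine forms. Such steps, together with this identity, can be translated to and from EF proofs of $P\ge c$ in polynomial time.*

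*Proof.* Take as generators the squares and the problems $-S$ of star variables, gates included. Since $o_j=o_j^2$, the proof of Theorem 11 applies once we write $X(a,b,c,e)$ as a fixed nonnegative rational combination of generators.

By Farkas' lemma, it suffices to find finitely many generators such that every linear $E$ that is nonnegative on them, with $E[1]=1$, has $E[X]=0$. The identity
$$B(\bar b;a,c)=(a+b+c-y-1)^2-S(y;a,b,c)$$
supplies any triangle inequality with one new star. So we may assume that $\delta=E[d]$ is a pseudometric on all the literals named below. Every star variable is then a *median* of its three literals: it lies metrically between each pair.

We claim that two medians $y,z$ of $a,b,c$ are at distance zero. They have the same distances to $a,b,c$, since the three betweenness equations determine these distances. Put $\delta(y,z)=2r$, and introduce stars $a',b',c'$ on $(a,y,z)$, $(b,y,z)$ and $(c,y,z)$.

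Each new star is at distance $r$ from both $y$ and $z$, and $\delta(a,a')=\delta(a,y)-r$. Hence
$$\delta(a',b')\ge\delta(a,b)-\delta(a,a')-\delta(b,b')=2r,$$
and likewise for the other pairs. When $\sum_i\mu_i=0$, we have $(\sum_i\mu_iv_i)^2=-\sum_{i<j}\mu_i\mu_jd(v_i,v_j)$. Therefore
$$0\le E\big[(2a'+2b'+2c'-3y-3z)^2\big]\le36r-24r-18r,$$
which forces $r=0$.

Now read "null" as $E[\,\cdot\,]=0$ in Lemma 10, so that $z\preceq a$ says that $z$ lies between $0$ and $a$. Properties 1 and 2 use only triangle inequalities and stars.

For property 3, let $z\preceq a$ and $z\preceq b$, and introduce a star $m$ on $(z,a,b)$. Then $\delta(0,a)=\delta(0,z)+\delta(z,m)+\delta(m,a)$, so $z\preceq m\preceq a$. Similarly $m\preceq b$. Thus $m$ is a median of $0,a,b$, and is at distance zero from $a\wedge b$. Hence $z\preceq a\wedge b$.

The last paragraph of Lemma 10 now gives $E[X]=0$. ∎

## 6 A Complete Calculus for Gadgets

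The clique rule discards information, which is acceptable in a proof of a lower bound. To turn one gadget into another, we want every step to preserve the cost of every visible assignment.

### 6.1 Merging and Splitting

**Definition 14.** Let $y$ be an auxiliary variable of $P$, and $l$ a literal not involving $y$. Let $U=\{y\}$. If $l$ is a literal of an auxiliary variable $z$, we may instead take $U=\{y,z\}$. Let $A$ be the sum of the constraints that contain a variable of $U$. Suppose that

1. $A$ and $l$ involve at most four variables outside $U$, and
2. for every assignment to those variables, the minimum of $A$ over $U$ is attained at a point where $y=l$.

Then replacing $P$ by $P[y:=l]$ is a *merge*, and the reverse step is a *split*. We write $P\sim P'$ if merges and splits lead from $P$ to $P'$.

Each step preserves equivalence, and is checked on at most $64$ assignments.

**Example.** The tree-like gadget for $x_1\vee x_2\vee x_3$ is $B(y;x_1,x_2)+\bar y\bar x_3$. Split $z$ off the constant $1$, adding $\bar z(x_1+x_2)$. The value $x_1\vee x_2$ is optimal for both $y$ and $z$, so we can merge them. The result, $S(y;x_1,x_2,1)+\bar y\bar x_3$, is the 3SAT gadget of Bian et al.

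Two constructions will be used repeatedly. The first creates $wR(y;a,b)$ on a fresh variable. Split $y$ off $0$ with the term $wy(\bar a+\bar b)$, and split $z$ off $a$ with the term $wB(z;a,b)$. Then merge $z$ with $y$, as $ab$ is optimal for both.

The second is the split
$$w\,d(g,r)+w'd(g,r')\ \longrightarrow\ w\,d(p,r)+w'd(p,r')+(w+w')\,d(g,p),$$
where $w,w'>0$ and $p$ is fresh. Repeating it *bundles* any set of constraints on $g$ into one constraint of the same total weight. In particular, we can rename or negate an auxiliary variable: bundle its constraints, merge it with a literal of an unused variable, and undo the bundling.

**Lemma 15.** *Let $P=Q+W\,R(g;a,b)+A$. Assume that $g,y$ are distinct auxiliary variables not occurring in the literals $a,b$, and that $y$ does not occur in $Q$. Let $w>0$, and assume either*

1. *$A=wR(y;a,b)$ and $W\ge\lambda_Q(g)$, or*
2. *$A=wy(\bar a+\bar b-h)$ for a literal $h$ not involving $y$, and $W\ge\lambda_Q(g)+w$.*

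*Then $P\sim P[y:=g]$, in a number of steps linear in the number of variables.*

*Proof.* Bundle the constraints of $Q$ that contain $g$. The pair $\{y,g\}$ now has at most four neighbours: the variables of $a,b,h$, and one from the bundle.

The value $ab$ is optimal for $y$ whatever the other values are. It is also optimal for $g$, because the other value pays at least $W$ and saves at most $W$. Merge $y$ with $g$, and undo the bundling. ∎

### 6.2 Circuits as Gadgets

**Definition 16.** A *realization* of an expression $q$ is a problem $q+\sum_gW_gR_g$ in which the gates are auxiliary variables. The sum ranges over a circuit containing the gates of $q$, and
$$W_g\ \ge\ \lambda_q(g)+2\sum_{g'\text{ reads }g}W_{g'}.\tag{5}$$

The right-hand side of (5) bounds the load of $g$ outside its own penalty. Unfolding (5) along paths shows that, at depth $D$, the least admissible weights are $O(4^D\|q\|)$. They always have polynomial bit length. At logarithmic depth, they exceed $\|q\|$ by at most a polynomial factor.

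**Lemma 17.** *Let two expressions be equal or differ by one exchange. Then any realizations of them are related by $\sim$, in polynomially many steps.*

*Proof.* Take two realizations of the same expression, with weights $W_g$ and $W'_g$, where absent gates have weight zero. In the first, raise each $W_g$ to $W_g+W'_g$, in topological order. To do so, create a copy of the penalty with weight $W'_g$. If $g$ is already present, absorb the copy by Lemma 15. This is allowed because the gates reading $g$ still have their old weights. The second realization leads to the same problem.

For an exchange, we may write the two expressions, with $w>0$, as
$$q_0-w(a\wedge b)(c\wedge e)\qquad\text{and}\qquad q_0-w(a\wedge c)(b\wedge e).$$
Use one circuit containing all their gates and these four conjunctions. Choose the least weights that satisfy (5) for $q_0$ with an extra margin $Cw$, where $C$ is a large absolute constant. The terms introduced below have load $O(w)$, so Lemma 15 remains applicable.

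Put $g=a\wedge b$ and $h=c\wedge e$. Split a variable $y'$ off $0$ with the term $wy'(\bar a+\bar b)$, and absorb it into $g$ by Lemma 15. The term $-wgh$ has become $wg(\bar a+\bar b-h)$. Lemma 15, used backwards, turns this into $wy(\bar a+\bar b-h)$ with $y$ fresh. If $g$ is not a gate, a single split has the same effect.

Treat the term $-why$ in the same way. We obtain
$$wy(\bar a+\bar b)+wz(\bar c+\bar e)-wyz.$$
The pair $\{y,z\}$ has at most four neighbours, and $y=z=abce$ is optimal. Merging gives
$$wy(\bar a+\bar b+\bar c+\bar e-1).$$
This is symmetric in $a,b,c,e$, so the other expression leads to the same problem. ∎

We now write $q\sim q'$ for expressions whose realizations are related by $\sim$. Between operations, we always return to the least realization. Its weights, and those used in Lemma 17, are then bounded in terms of the current expressions only.

### 6.3 Free Auxiliary Variables

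A gate is determined by the inputs of its circuit. The auxiliary variables of a gadget need not be determined by anything, so we treat them as *auxiliary inputs*. Below, a node or expression *avoids* an input if that input does not occur in its circuit.

**Lemma 18.** *Let $u$ be a literal of an auxiliary input.*

1. *If $q$ and the nodes $a_i$ avoid $u$, and $w_i\ge0$, then $q+u\sum_iw_ia_i\sim q$.*
2. *If a node $a\ne0$ avoids $u$, then $q[u\mapsto u\wedge a]\sim q+Wu\bar a$ for some $W\ge0$.*

*Both take polynomially many steps. In 2, if $a\neq 1$, we can take $W$ to be the least weight that (5) allows for the gate $u\wedge a$.*

*Proof.* For 1, choose gate weights admissible for both expressions. Repeat the split
$$u(wa+w'a')\ \longrightarrow\ p(wa+w'a')+(w+w')\,u\bar p$$
until $u$ occurs in only one term. The value $u=0$ is optimal, so merge $u$ with $0$. Then merge the variables $p$ with $0$, the most recent first.

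For 2, the case $a=1$ is trivial. Otherwise $g=u\wedge a$ is a gate, and $u$ occurs in the realization only in $W_gR(g;u,a)$. The coefficient of $u$ in $R$ is $a-2g$, so $u=g$ is optimal. Merging leaves $W_gg\bar a$. Renaming $g$ as $u$ gives a realization of $q+W_gu\bar a$. ∎

In the next lemma, a product $u\cdot ab$ stands for the term $(u\wedge a)b$.

**Lemma 19.** *Let $q(x,y)$ and $q'(x,y')$ have disjoint auxiliary inputs. Suppose that there are nodes $t_i,s_j$ over $x,y'$, and weights $w_j\ge0$, with the equality of values*
$$q'(x,y')=q(x,t)+\sum_jw_js_j.\tag{6}$$
*Then $q\sim\bar uq+uq'$, where $u$ is a literal of a new auxiliary input.*

*Proof.* Let $q^+=q+\sum_jw_jz_j$, with new auxiliary inputs $z_j$. By Lemma 18(1), $q^+\sim q$. List the $z_j$ among the $y_i$, and the $s_j$ among the $t_i$. Put
$$a_i=u\wedge t_i,\qquad b_i=u\wedge\bar t_i,\qquad m_i=(y_i\vee a_i)\wedge\bar b_i.$$
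The node $m_i$ has value $y_i$ when $u=0$, and $t_i$ when $u=1$. We simplify $q^+(x,m)$ in two ways.

First, by (6), it has the same values as
$$\bar uq+uq'+\sum_jw_jz_j\bar u.\tag{7}$$
Lemmas 7 and 17 connect it to (7), and Lemma 18(1) removes the last sum.

Second, we undo the substitutions one at a time. For any expression $r$,
$$
\begin{aligned}
r[y_i\mapsto m_i]&\sim r[y_i\mapsto y_i\wedge\bar b_i]+W_i\,\bar y_ia_i\\
&\equiv(r+W_i\,\bar y_ia_i)[y_i\mapsto y_i\wedge\bar b_i]\\
&\sim r+W_i\,\bar y_ia_i+W'_i\,y_ib_i\\
&\equiv r+u\big(W_i(\bar y_i\wedge t_i)+W'_i(y_i\wedge\bar t_i)\big).
\end{aligned}
$$
The first and third lines are Lemma 18(2), applied to $\bar y_i$ and to $y_i$. The other two are fixed identities in $y_i,u,t_i$. The second line holds because $a_i$ and $b_i$ are never both true.

After all the substitutions are undone, Lemma 18(1) removes $u$ and leaves $q^+$. ∎

The terms added for one index avoid every other $y_i$. Hence the weights do not accumulate, and $W_i,W'_i\le2^{O(D)}\|q^+\|$, where $D$ is the depth of $q^+(x,m)$. Apart from the passage to (7), the whole construction has polynomial size.

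**Theorem 20.** *Two Max2XOR problems are equivalent if and only if they are connected by merges and splits.*

*Suppose that they are equivalent, that they have $n\ge2$ variables in total, and that their nonempty constraints have weight at most $L$. Then the sequence can be chosen so that every problem in it has $n^{O(1)}$ variables and nonempty constraints of weight at most $n^{O(1)}L$.*

*Proof.* Every step preserves equivalence. Conversely, let $P(x,y)$ and $P'(x,y')$ be equivalent. After subtracting a common constant, both have norm $O(n^2L)$.

Read $(x,y')$ as a binary number, and let $v$ be a new auxiliary input. Let $q_j$ be an expression with value $P'(x,y')$ if $v=1$ and $(x,y')<j$, and value $P(x,y)$ otherwise. We can choose it with depth $O(\log n)$, polynomially many terms, and norm $O(n^2L)$.

We show that $q_j\sim q_{j+1}$. Let $(x_*,y'_*)$ be the assignment with number $j$. Let the node $s$ test whether $v=1$ and $(x,y')=(x_*,y'_*)$. By equivalence, there is an assignment $y_*$ with
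$$w=P'(x_*,y'_*)-P(x_*,y_*)\ge0.$$
Let $\tilde y$ be $y_*$ when $s$ is true, and $y$ otherwise. Then, as values,
$$
\begin{aligned}
q_j(x,y,y',v)&=q_{j+1}(x,y,y',v\wedge\bar s),\\
q_{j+1}(x,y,y',v)&=q_j(x,\tilde y,y',v\wedge\bar s)+ws.
\end{aligned}
$$
Give the two expressions disjoint copies of the auxiliary inputs. Lemma 19, applied once with $u$ and once with $\bar u$, connects both to $\bar uq_j+uq_{j+1}$.

The first $q_j$ has the values of $P$, and the last has those of $\bar vP+vP'$. Hence $P\sim\bar vP+vP'$. Exchanging the roles of $P$ and $P'$, and of $v$ and $\bar v$, connects $P'$ to the same expression.

By Lemma 7 and the bound following Lemma 19, every expression used has depth $O(\log n)$, $n^{O(1)}$ terms, and norm $n^{O(1)}L$. The realizations therefore have $n^{O(1)}$ variables and weights $n^{O(1)}L$. Bundling and Lemmas 17 and 18 preserve these bounds. ∎

The energy gap of [1] is $2$ divided by the largest weight. Along this sequence, it falls below the smaller of the two given gaps by at most a polynomial factor.

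### 6.4 The Size of a Transformation

**Definition 21.** An *EF certificate* for the equivalence of $P(x,y)$ and $P'(x,y')$ consists of circuits $\tau,\tau'$ and EF proofs of
$$P'(x,\tau(x,y))\le P(x,y),\qquad P(x,\tau'(x,y'))\le P'(x,y').$$

**Theorem 22.** *EF certificates and sequences of merges and splits, with weights written in binary, can be translated into each other in polynomial time.*

*Proof.* Given a certificate, clear denominators. Apply Lemma 19 with $t=\tau'$, with $w_j=2^j$, and with $s_j$ the bits of $P'(x,y')-P(x,\tau'(x,y'))$.

The certificate and (EF2) give an EF proof of (6). By cases on $u$, EF then proves that $q^+(x,m)$ has the same values as (7). We can therefore use Lemma 8 in place of Lemma 7, and obtain $P\sim\bar uP+uP'$ in polynomial time. The other half of the certificate connects $P'$ to the same expression.

Conversely, one merge has a certificate of polynomial size. In one direction, set $y=l$. In the other, reset the variables of $U$ to an optimal point with $y=l$, using a table indexed by their at most four neighbours. EF checks the at most $64$ cases and adds the unchanged terms by (EF2). For a sequence of steps, compose the circuits and chain the inequalities. ∎

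**Corollary 23.** *For $k$ a power of two, the tree-like and clique-like gadgets of [1] are connected by a sequence of merges and splits of size $k^{O(1)}$.*

*Proof.* The normalized clique-like gadget is $\frac12(s-k)(s-k+1)$, where $s=\sum_ix_i+\sum_{j=1}^{\log k-1}2^jy_j$. If the clause is true, binary subtraction finds $y$ with $s\in\{k-1,k\}$. Otherwise $s\le k-2$, with equality when every $y_j=1$.

By (EF2), EF proves that these choices are optimal and cost $0$ and $1$, respectively. For the tree-like gadget, the disjunctions used in Corollary 12 play the same role. Together, these give an EF certificate. ∎

## 7 Conclusions

The tree-like reduction from SAT to Max2XOR loses none of the power of Extended Frege, provided that inference rules may read four variables. With three, they collapse to a linear program, and no choice of gadgets avoids this. Moreover, every exact reformulation with auxiliary variables decomposes into merges and splits. A search for gadgets that uses only these moves can therefore reach every equivalent gadget.

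These results concern the existence and size of derivations, and give no efficient way of finding them. The intermediate problems need not fit the graph of a particular annealer. We leave open whether the six variables of Definition 14 can be reduced, and whether the short sequences of Theorem 22 can also have the small weights of Theorem 20.

## References

[1] C. Ansótegui, J. Levy. SAT, gadgets, Max2XOR, and quantum annealers. *Quantum Information Processing* 24:338, 2025. Preprint, 2024.

[2] C. Ansótegui, J. Levy. Reducing SAT to Max2SAT. *IJCAI*, 2021.

[3] C. Ansótegui, J. Levy. Reducing SAT to Max2XOR. arXiv:2204.01774, 2022.

[4] H.-J. Bandelt, V. Chepoi. Metric graph theory and geometry: a survey. *Contemporary Mathematics* 453, 2008.

[5] F. Barahona, A. R. Mahjoub. On the cut polytope. *Mathematical Programming* 36, 1986.

[6] Z. Bian, F. Chudak, W. Macready, A. Roy, R. Sebastiani, S. Varotti. Solving SAT and MaxSAT with a quantum annealer: foundations, encodings, and preliminary results. arXiv:1811.02524, 2018.

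[7] M. L. Bonet, J. Levy, F. Manyà. Resolution for Max-SAT. *Artificial Intelligence* 171, 2007.

[8] E. Boros, Y. Crama, P. L. Hammer. Chvátal cuts and odd cycle inequalities in quadratic 0–1 optimization. *SIAM Journal on Discrete Mathematics* 5, 1992.

[9] N. Chancellor, S. Zohren, P. A. Warburton, S. C. Benjamin, S. Roberts. A direct mapping of Max k-SAT and high order parity checks to a Chimera graph. *Scientific Reports* 6, 2016.

[10] I. Chatterji, C. Druţu, F. Haglund. Kazhdan and Haagerup properties from the median viewpoint. *Advances in Mathematics* 225, 2010.

[11] Y. Colin de Verdière, I. Gitler, D. Vertigan. Réseaux électriques planaires II. *Commentarii Mathematici Helvetici* 71, 1996.

[12] S. A. Cook. Feasibly constructive proofs and the propositional calculus. *STOC*, 1975.

[13] S. A. Cook, R. A. Reckhow. The relative efficiency of propositional proof systems. *Journal of Symbolic Logic* 44, 1979.

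[14] S. Dantchev, B. Martin, M. Rhodes. Tight rank lower bounds for the Sherali–Adams proof system. *Theoretical Computer Science* 410, 2009.

[15] M. Deza, M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[16] D. Freedman, P. Drineas. Energy minimization via graph cuts: settling what is possible. *CVPR*, 2005.

[17] M. X. Goemans, D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42, 1995.

[18] J. Krajíček. *Bounded Arithmetic, Propositional Logic, and Complexity Theory*. Cambridge University Press, 1995.

[19] T. Pitassi, A. Urquhart. The complexity of the Hajós calculus. *SIAM Journal on Discrete Mathematics* 8, 1995.

[20] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle* 17, 1975.

[21] Q. Wang. Completeness of algebraic ZX-calculus over arbitrary commutative rings and semirings. arXiv:1912.01003, 2019.
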